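# Thompson Sampling in Function Spaces with Nonlinear Functionals: Upper and Lower Bounds via a Spectral Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Thompson sampling for maximizing a known functional of the output of an unknown operator with a Gaussian process (GP) prior. Oliveira, Wang, Chai and Bonilla proved a Bayesian regret bound of $O(\sqrt{T\gamma_{f,T}})$ for linear functionals on finite search spaces and left the nonlinear case open. For every operator-valued kernel and every Lipschitz functional on a finite search space $\mathcal S$, we prove a bound with leading term of order $\sqrt{Td_T\log|\mathcal S|}$. The *spectral dimension* $d_T$ depends only on the largest eigenvalue of each posterior covariance. It can be exponentially smaller than the information gain, and the number of outputs otherwise enters only through logarithms in a burn-in term. We also prove a Bayesian lower bound for every kernel and every algorithm. The two bounds agree up to logarithmic factors for arbitrary kernels with logarithmically many i.i.d. output channels, and for separable kernels with polynomially decaying output spectra. Finally, for single-hidden-layer neural operator priors, we obtain sublinear regret on arbitrary bounded sets of input functions, uniformly in the grid resolution.

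## 1 Introduction

Many design and inverse problems have the form
$$
a^*\in\operatorname*{argmax}_{a\in\mathcal S} f(HG_*(a),a).
$$
Here $G_*$ is an expensive operator between function spaces, $H$ discretizes its output, and $f$ is known. Oliveira et al. [1] proposed neural operator Thompson sampling for such problems. Their main result [1, Prop. 2] concerns exact posterior sampling under a GP prior. If $f$ is linear and $\mathcal S$ is finite, the Bayesian regret is $O(\sqrt{T\gamma_{f,T}})$, where $\gamma_{f,T}$ is the maximum information gain of the scalar objective.

Linearity makes the objective a scalar GP, so that the bound of Takeno et al. [2] applies. However, three of the four objectives in the experiments of [1] are nonlinear, and that paper leaves the growth rate for Lipschitz functionals open. Existing nonlinear analyses pay for the information gain of all outputs, which can be very large when the output is a function.

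We replace the information gain by a smaller quantity $d_T$ and prove three results.

1. **Upper bound (Proposition 1).** Thompson sampling has regret $\tilde O(\sqrt{Td_T})$ for every operator-valued kernel and Lipschitz functional. The result contains [1, Prop. 2] and extends to quadratic functionals and continuous domains.
2. **Lower bound (Proposition 2).** For every kernel, some Lipschitz functional forces a regret of the same form on every algorithm, with a lower eigenvalue in place of the largest one. For broad classes of priors, this determines the worst-case rate up to logarithms.
3. **Infinite-dimensional search spaces (Proposition 3).** For the neural operator prior of [1], the search space needs to be neither finite nor compact.

## 2 Related work

**Bayesian optimization with composite objectives.** Composite objectives were studied by Astudillo and Frazier [3]. Kudva and Paulson [4] bound the Bayesian regret of Thompson sampling on networks of independent GPs through the sum of their information gains. Bayrooti et al. [5] treat smooth functions of multi-output GPs by Taylor expansion. In the frequentist setting, Wang and Jones [7] extend [6] to Hilbert-space measurements and Lipschitz objectives. Their bound multiplies a log-determinant confidence width by a term involving the operator norms of successive posterior covariances. Our bound needs neither a log-determinant nor a worst case over query sequences.

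**Regret of Thompson sampling.** We use the probability-matching argument of Russo and Van Roy [8] and a selection-bias estimate of the kind in Russo and Zou [9]. Quantizing the optimum is in the spirit of Dong and Van Roy [10]. The use of Gaussian concentration for Lipschitz functionals was suggested in [1]. Zhu, Duchi and Van Roy [11] showed that the prior variance enters only a burn-in term in scalar linear bandits, and our second upper bound has the same feature. Other recent work treats scalar GP Thompson sampling [12] and nonlinear surrogates with scalar feedback [13]. Proposition 3 is related to GP semi-bandits with infinitely many arms [14].

**Experimental design and lower bounds.** For scalar kernels, $d_T$ is the usual effective dimension maximized over designs; see [15]. Ma and Scarlett [16] recently proved a general frequentist lower bound of order $\sqrt{Td_T}$ in that case. They choose hard functions from an RKHS ball, whereas our prior is fixed and we choose only the known functional. Our proofs borrow Kiefer's Schatten-norm design criteria [17], the Frank–Wolfe recursion [18], and the near-uniformity of Gaussians modulo a lattice [19].

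## 3 Preliminaries

**Problem formulation.** Let $G_*\sim\mathcal{GP}(0,K)$ and $Y(a):=HG_*(a)\in\mathbb R^m$. A query $a_t\in\mathcal S$ returns $y_t=Y(a_t)+\xi_t$, with independent noise $\xi_t\sim\mathcal N(0,\lambda I)$. Set $g(a):=f(Y(a),a)$. The Bayesian cumulative regret is
$$
R_T:=\mathbb E\sum_{t=1}^T\big(g(a^*)-g(a_t)\big).
$$
If $\mathcal S$ is infinite, we assume that it is standard Borel, that all maps and suprema below are measurable, that maximizers exist, and that $\mathbb E\sup_a|g(a)|<\infty$. Ties are broken by a fixed measurable rule. We write $|\cdot|$ for vector norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the Schatten norm.

**Vector-valued Gaussian processes.** Choose a separable Hilbert space $\mathcal H$ and linear features $\Phi_a:\mathcal H\to\mathbb R^m$ with $\lambda\Phi_a\Phi_b^*=HK(a,b)H^*$. For a finite measure $\mu$ on $\mathcal S$, define
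$$
Q_a:=\Phi_a^*\Phi_a,\qquad Q_\mu:=\int Q_a\,d\mu(a),\qquad V_t:=I+\sum_{i\le t}Q_{a_i}.
$$
We assume that $\kappa:=\sup_a\|Q_a\|\in(0,\infty)$. Let $\mathcal F_t$ be generated by the first $t$ queries and observations. Given $\mathcal F_t$, the vector $Y(a)$ is Gaussian with covariance $\lambda\Phi_aV_t^{-1}\Phi_a^*$. We write
$$
\sigma_V^2(a):=\|\Phi_aV^{-1}\Phi_a^*\|.
$$

**Thompson sampling.** As in [1, Prop. 2], Thompson sampling (TS) draws a fresh posterior sample in each round and queries the maximizer of the corresponding objective. Hence
$$
\text{given }\mathcal F_t,\quad a^*\text{ and }a_{t+1}\text{ are independent and have the same law }p_t. \tag{1}
$$

## 4 Spectral dimension

Let $\operatorname{eig}_j$ denote the $j$th largest eigenvalue. For $1\le j\le m$, define
$$
d_{T,j}:=\sup_{\mu(\mathcal S)\le T}\int \operatorname{eig}_j\!\big(\Phi_a(I+Q_\mu)^{-1}\Phi_a^*\big)\,d\mu(a),\qquad d_T:=d_{T,1}.
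$$
Let $\gamma_T:=\sup\frac12\log\det V_T$ be the maximum information gain, with repeated queries allowed. Lemma 1 in the appendix shows that
$$
d_T\le\min\{|\mathcal S|,\ \kappa T,\ 2(1+\kappa)\gamma_T\}. \tag{2}
$$
The comparison with $\gamma_T$ can be very loose, as the following examples show.

**Independent channels.** Replace any kernel $K$ by $K\otimes I_c$, the prior of a wide neural operator with $c$ independently initialized readouts. This multiplies $\gamma_T$ by $c$. Each eigenvalue is simply repeated $c$ times, so $d_T$ is unchanged and $d_{T,j}=d_T$ for $j\le c$.

**Separable kernels.** Let $HK(a,b)H^*=k(a,b)B$, where $B$ has eigenvalues $\beta_1\ge\beta_2\ge\cdots$. Let $\phi$ be a feature map of $k/\lambda$, and put $M_\mu=\int\phi_a\otimes\phi_a\,d\mu$. The $j$th eigenvalue in the definition equals $\beta_j\langle\phi_a,(I+\beta_jM_\mu)^{-1}\phi_a\rangle$. Thus $d_T$ is that of the scalar kernel $\beta_1k$, and $d_{T,j}\ge(\beta_j/\beta_1)d_T$.

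**Nested outputs.** Take $\lambda=1$, $m=T$ and $\mathcal S=\{1,\dots,T\}$, and let $\Phi_a$ project $\mathbb R^T$ onto its first $a$ coordinates. Then
$$
d_T=\sup_\mu\sum_a\frac{\mu(a)}{1+\mu\{b:b\ge a\}}\le\log(1+T).
$$
In contrast, the queries $a_t=t$ give $\sum_t\sigma^2_{V_{t-1}}(a_t)=T$ and $\gamma_T\ge\frac T2\log 2$. Bounds based on the information gain, or on the worst query sequence, are therefore at least linear in $T$. Proposition 1 gives $O(\sqrt T\log^{3/2}T)$.

## 5 Theoretical results

### 5.1 Bayesian cumulative regret bounds

**Assumption 1.** There are a map $a\mapsto[a]$ from $\mathcal S$ to a subset of at most $N$ points, and a function $\bar f$ that is $L$-Lipschitz in its first argument, such that
$$
\mathbb E\sup_a\big|g(a)-\bar f(Y([a]),[a])\big|\le\varepsilon,\qquad L\sqrt\lambda\,\sup_a\|\Phi_a-\Phi_{[a]}\|\le\varepsilon .
$$

If $\mathcal S$ is finite and every $f(\cdot,a)$ is $L$-Lipschitz, the assumption holds with $N=|\mathcal S|$ and $\varepsilon=0$. Suppose instead that $\mathcal S$ is a compact metric space, $f$ is jointly Lipschitz, and the paths of $Y$ have a square-integrable Lipschitz constant. Then a $1/T$-net gives $\varepsilon=O(1/T)$.

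**Proposition 1.** *Let $K$ be any operator-valued kernel, and let Assumption 1 hold. Set $q=\log(em)$, $\ell=1+\log(1+eq\kappa)$ and $\mathcal E=T\varepsilon(2+\sqrt{2\log N})$. Then TS satisfies both*
$$
R_T\le14L\sqrt{\lambda(1+q\kappa)\,Td_T\log N}+\mathcal E \tag{3}
$$
*and*
$$
R_T\le19L\sqrt{\lambda\,Td_T\log N}+L\sqrt{2\lambda\kappa}\,\big(1+66\,q\ell^2d_T\log^{3/2}(eNT)\big)+\mathcal E. \tag{4}
$$
*If $\bar f(y,a)$ depends on $y$ only through $Py$, where $P$ has $m'$ orthonormal rows, both bounds also hold with $(\Phi_a,m)$ replaced throughout by $(P\Phi_a,m')$.*

For a linear functional $\langle w,y\rangle$, take $P=w^{\mathsf T}/|w|$. Then $q=1$, and (2) and (3) give [1, Prop. 2]. For a Lipschitz functional of $m$ i.i.d. outputs, the leading term of (4) is the same as for one output, whereas summing information gains costs a factor $\sqrt m$. Remark 1 covers quadratic functionals, so the proposition applies to the discretized forms of all four objectives in [1].

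### 5.2 Lower bounds

For finite $\mathcal S$, let $\mathcal R_T^*:=\sup_f\inf R_T$. The supremum is over all $f$ that are $L$-Lipschitz in their first argument. The infimum is over all algorithms, which may know $K$, $f$ and $T$.

**Proposition 2.** *Let $K$ be any operator-valued kernel, let $2\le|\mathcal S|<\infty$, and set $\Lambda=\log(e+\kappa T)$. Then*
$$
\mathcal R_T^*\ge\tfrac1{25}L\sqrt{\lambda T\min\{1,\kappa T\}}. \tag{5}
$$
*Moreover, for a universal constant $c_0>0$ and every $1\le j\le m$,*
$$
\mathcal R_T^*\ge\frac{c_0\,L\sqrt{\lambda\,Td_{T,j}}}{j^2\sqrt\Lambda\,(1+d_{T,j})^{1/j}}. \tag{6}
$$

For a fixed kernel and finite search space, (2), (3) and (5) show that the worst-case regret is exactly of order $\sqrt T$. The dependence on the kernel follows by taking $j=\lceil\Lambda\rceil$, for which $(1+d_{T,j})^{1/j}\le e$, and using Section 4.

**Corollary 1.** *In the setting of Proposition 2, suppose that the prior has at least $\Lambda$ i.i.d. output channels, each with the same arbitrary operator-valued kernel. For a universal $c_1>0$,*
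$$
c_1\Lambda^{-5/2}L\sqrt{\lambda Td_T}\ \le\ \mathcal R_T^*\ \le\ \sup_fR_T(\mathrm{TS})\ \le\ 14L\sqrt{\lambda(1+q\kappa)Td_T\log|\mathcal S|}.
$$
*The same holds for separable kernels with $m\ge\Lambda$, with the lower bound multiplied by $(\beta_{\lceil\Lambda\rceil}/\beta_1)^{1/2}$.*

The last factor is only polylogarithmic when the $\beta_j$ decay polynomially. For bounded $\kappa$, TS is therefore worst-case optimal for each of these priors, up to logarithms of $T$, $m$ and $|\mathcal S|$. For large $\kappa$, (4) gives the same conclusion once $T\ge\kappa d_T$. Remark 2 shows that the factor $\sqrt{\log|\mathcal S|}$ cannot be removed in general.

### 5.3 Neural operator priors on infinite-dimensional search spaces

The single-hidden-layer prior of [1] has the form $G_*(a)(z)=h(v_z(a))$. Here $v_z(a)\in\mathbb R^D$ is the input to the hidden layer, and $h\sim\mathcal{GP}(0,k_h)$ has the conjugate kernel. A Lipschitz activation gives $\mathbb E(h(v)-h(v'))^2\le L_h^2|v-v'|^2$ for some $L_h$. Since $v_z(a)$ includes a pointwise value of $a$, the prior can depend on the entire input function.

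**Proposition 3.** *Under this prior, suppose that all $v_z(a)$ with $a\in\mathcal S$ lie in a fixed ball $\mathcal B\subset\mathbb R^D$. Let $H$ evaluate at any points $z_1,\dots,z_m$, and assume that $|f(y,a)-f(y',a)|\le L_0|y-y'|/\sqrt m$. Let $d_T^h$ be the spectral dimension of the scalar kernel $k_h$ on $\mathcal B$. Then TS satisfies*
$$
R_T\le CL_0\sqrt{T(1+d_T^h)\log(eT)}\le C'L_0\,T^{\frac{D+1}{D+2}}\sqrt{\log(eT)},
$$
*where $C$ and $C'$ depend only on $k_h$, $\mathcal B$ and $\lambda$.*

The condition on $f$ is Lipschitz continuity in the discrete $L^2$ norm. No continuity in $a$ is required, and the constants do not depend on $m$. For Fourier neural operators, every set of inputs bounded in the supremum norm satisfies the condition on $\mathcal S$.

## 6 Conclusion

We extended the regret guarantee for Thompson sampling in function spaces to nonlinear functionals and infinite search spaces. We also determined the worst-case rate for Lipschitz functionals, up to logarithms, for broad classes of priors.

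**Discussion.** The main step is to follow the posterior covariance at the unknown optimum. By (1), each query acts in expectation as a step of an experimental design algorithm for that point. This yields a bound in the operator norm that fails for arbitrary query sequences.

**Limitations and future work.** Like [1, Prop. 2], our results assume a correctly specified prior and exact posterior samples. They do not bound the error from training a finite network. The hard functionals in Proposition 2 depend on $T$ and on the input $a$. For kernels with very few significant output directions, including scalar kernels, we do not determine the optimal dependence on the kernel.

# Appendix

Appendix A.1 collects auxiliary results. Appendix A.2 bounds the posterior covariance at the optimum. Appendices A.3, A.4 and A.5 prove Propositions 1, 2 and 3, respectively.

## A Theoretical analysis

### A.1 Auxiliary results

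We use three published facts.

- **Araki–Lieb–Thirring inequality [20].** For positive semidefinite matrices $A,B$ and $q\ge1$, we have $\operatorname{Tr}[(A^{1/2}BA^{1/2})^q]\le\operatorname{Tr}(A^qB^q)$.
- **Gaussian concentration [21, Thm. 5.5].** If $Z$ is Gaussian with covariance $\Sigma$ and $\varphi$ is $L$-Lipschitz, then $\mathbb Ee^{\theta(\varphi(Z)-\mathbb E\varphi(Z))}\le e^{\theta^2L^2\|\Sigma\|/2}$ for all real $\theta$.
- **Dudley's bound with concentration of suprema [21, Cor. 13.2 and Thm. 5.8].** Let $X$ be a continuous centered Gaussian process on a ball of radius $\varrho$ in $\mathbb R^D$. Suppose its variances are at most 1 and $\mathbb E(X(v)-X(v'))^2\le M^2|v-v'|^2$. Then $\mathbb E\sup X^2\le CD\log(e+M\varrho)$ for a universal $C$.

**Lemma 1.** *Inequality (2) holds.*

*Proof.* Let $V=I+Q_\mu$. We have $\sigma_V^2(a)\le\kappa$, which gives $d_T\le\kappa T$. For finite $\mathcal S$, the relation $\mu(a)Q_a\preceq V$ gives $\mu(a)\sigma_V^2(a)\le1$, so $d_T\le|\mathcal S|$.

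Now write $\mu=s\pi$, where $\pi$ is a probability measure and $s\le T$. Since $s(I+sQ_\pi)^{-1}$ increases with $s$, we may take $s=T$. Draw $a_1,\dots,a_T$ independently from $\pi$. Then
$$
\log\det V_T=\sum_t\log\det(I+\Phi_{a_t}V_{t-1}^{-1}\Phi_{a_t}^*)\ge\frac1{1+\kappa}\sum_t\sigma^2_{V_{t-1}}(a_t).
$$
The map $V\mapsto\sigma_V^2(a)$ is convex and decreasing, and $\mathbb EV_{t-1}\preceq I+Q_\mu$. By Jensen's inequality, the last sum has expectation at least $\int\sigma^2_{I+Q_\mu}\,d\mu$. ∎

**Lemma 2.** *Let $u_0,\dots,u_r$ be nonnegative, with $1\le r\le T$. Suppose that $u_{i+1}\le(1-\eta)u_i+B\eta^2$ for all $i<r$ and all $\eta\ge1/(2T)$. Then $u_i\le4B/(i+1)$ for all $i\le r$.*

*Proof.* Taking $i=0$ and $\eta=2$ gives $u_0\le4B$. Taking $\eta=2/(i+2)$ gives, by induction,
$$
u_{i+1}\le\frac{4B}{i+2}\Big(\frac i{i+1}+\frac1{i+2}\Big)\le\frac{4B}{i+2}.\qquad∎
$$

### A.2 Posterior covariance at the optimum

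This subsection uses only property (1) of the queries. It therefore applies to *any* bounded family $\Phi_a$, whether or not that family generates the observations. Fix any $q\ge1$, and for $V\succeq I$ define
$$
F_a(V):=\|\Phi_aV^{-1}\Phi_a^*\|_q,\qquad J:=\sup_{\mu(\mathcal S)\le T}\int F_a(I+Q_\mu)\,d\mu(a).
$$
The function $F_a$ is decreasing, and $\sigma_V^2(a)\le F_a(V)\le m^{1/q}\sigma_V^2(a)$.

**Lemma 3 (One query).** *Let $V\succeq I$, let $p$ be a probability measure on $\mathcal S$, and let $\omega:\mathcal S\to[0,1]$ satisfy $q\,\omega(b)\sigma_V^2(b)\le1$ for all $b$. For every real $n\in(0,T]$,*
$$
\iint\omega(a)\big[F_a(V)-F_a(V+Q_b)\big]\,dp(a)\,dp(b)\ge\frac1{2n}\Big(\int\omega(a)F_a(V)\,dp(a)-\frac Jn\Big).
$$

*Proof.* Fix $a$ with $Q_a\ne0$; other points contribute zero throughout. Put $A=V^{-1/2}Q_aV^{-1/2}$ and $\rho=A^q/\operatorname{Tr}A^q$. For $W\succeq0$, put $X=V^{-1/2}WV^{-1/2}$. Then
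$$
F_a(V+W)=\|A^{1/2}(I+X)^{-1}A^{1/2}\|_q .
$$
Define the linear functional $\mathcal L_a(W):=F_a(V)\operatorname{Tr}(\rho X)$. Hölder's inequality and $(I+X)^{-1}\succeq I-X$ give, for every $W\succeq0$,
$$
F_a(V+W)\ge\frac{\operatorname{Tr}(A^q(I+X)^{-1})}{\|A\|_q^{q-1}}\ge F_a(V)-\mathcal L_a(W). \tag{7}
$$

Suppose next that $X$ has finite rank and $\|X\|\le1/q$. For $0\le x\le1/q$, we have $(1+x)^{-q}\le(1+qx)^{-1}\le1-qx/2$. The Araki–Lieb–Thirring inequality, applied on the span of the ranges of $A$ and $X$, yields
$$
F_a(V+W)^q\le\operatorname{Tr}(A^q(I+X)^{-q})\le F_a(V)^q\big(1-\tfrac q2\operatorname{Tr}(\rho X)\big).
$$
Since $(1-x)^{1/q}\le1-x/q$, it follows that
$$
F_a(V+W)\le F_a(V)-\tfrac12\mathcal L_a(W). \tag{8}
$$

The hypothesis on $\omega$ allows $W=\omega(b)Q_b\preceq Q_b$ in (8). Let $d\mu=n\omega\,dp$, a measure of mass at most $T$. Integrating (8) over $b$ and then applying (7) with $W=Q_\mu$ gives
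$$
\int\big[F_a(V)-F_a(V+Q_b)\big]dp(b)\ge\frac{\mathcal L_a(Q_\mu)}{2n}\ge\frac{F_a(V)-F_a(V+Q_\mu)}{2n}\ge\frac{F_a(V)-F_a(I+Q_\mu)}{2n}.
$$
Multiply by $\omega(a)$, integrate against $p$, and use $\int\omega(a)F_a(I+Q_\mu)\,dp(a)\le J/n$. ∎

**Lemma 4 (Contraction).** *Assume (1), and let $\ell\ge1+\log(1+q\sup_aF_a(I))$. For $0\le t<T$,*
$$
\mathbb EF_{a^*}(V_t)\le\frac{8(1+q\kappa)J}{t+1}. \tag{9}
$$
*Moreover, the event $B_t:=\{qF_{a^*}(V_{\lfloor t/2\rfloor})>1\}$ satisfies*
$$
\mathbb E\big[F_{a^*}(V_t)\mathbf 1_{B_t^c}\big]\le\frac{16J}{t+1},\qquad\mathbb P(B_t)\le\frac{24q\ell^2J}{t+1}. \tag{10}
$$

*Proof.* By (1), Lemma 3 applies conditionally on $\mathcal F_i$ with $V=V_i$, $p=p_i$ and $(a,b)=(a^*,a_{i+1})$. We use three choices of $\omega$.

*Constant weight.* Take $\omega=1/(1+q\kappa)$, $n=1/(2\eta)$ and $u_i=\mathbb EF_{a^*}(V_i)$. Lemma 3 gives the recursion of Lemma 2 with $B=2(1+q\kappa)J$. This proves (9).

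*Indicator weight.* Let $t_0=\lfloor t/2\rfloor$ and $\omega(a)=\mathbf 1\{qF_a(V_{t_0})\le1\}$. This weight is $\mathcal F_{t_0}$-measurable and is admissible at every time from $t_0$ on. The sequence $u_i=\mathbb E[\omega(a^*)F_{a^*}(V_{t_0+i})]$ satisfies the recursion with $B=2J$. Since $t-t_0+1\ge(t+1)/2$, the first bound in (10) follows.

*Adaptive weight.* At time $i$, take $\omega(a)=1/(1+qF_a(V_i))$. Write $x_i=qF_{a^*}(V_i)$ and $u_i=\mathbb E\log(1+x_i)$. Concavity of the logarithm and Lemma 3 give
$$
u_i-u_{i+1}\ge\mathbb E\frac{x_i-x_{i+1}}{1+x_i}\ge\frac1{2n}\Big(\mathbb E\frac{x_i}{1+x_i}-\frac{qJ}n\Big)\ge\frac{u_i}{2n\ell}-\frac{qJ}{2n^2}.
$$
The last step uses $\log(1+x)\le\frac x{1+x}(1+\log(1+x))$. With $n=1/(2\ell\eta)$, Lemma 2 gives $u_i\le8q\ell^2J/(i+1)$. Finally, $\mathbb P(B_t)\le u_{t_0}/\log2$ and $t_0+1\ge(t+1)/2$. ∎

### A.3 Regret bound

*Proof of Proposition 1.* Fix $t<T$ and condition on $\mathcal F_t$. For each value $b$ of the map $[\cdot]$, write
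$$
\bar g(b)=\bar f(Y(b),b),\qquad \hat g(b)=\mathbb E[\bar g(b)\mid\mathcal F_t],\qquad \pi(b)=\mathbb P([a^*]=b\mid\mathcal F_t).
$$
If $\pi(b)>0$, Jensen's inequality and Gaussian concentration give, for $\theta>0$,
$$
\exp\big(\theta\,\mathbb E[\bar g(b)-\hat g(b)\mid\mathcal F_t,[a^*]=b]\big)\le\frac{\exp(\theta^2L^2\lambda\sigma^2_{V_t}(b)/2)}{\pi(b)}.
$$
Optimizing over $\theta$ bounds the conditional expectation by $L\sigma_{V_t}(b)\sqrt{2\lambda\log(1/\pi(b))}$.

By (1), $\mathbb E[\bar g([a_{t+1}])\mid\mathcal F_t]=\sum_b\pi(b)\hat g(b)$. Put $\iota=\log(1/\pi([a^*]))$, so that $\mathbb Ee^\iota\le N$ and $\mathbb E\iota\le\log N$. Assumption 1 and the inequality $\sigma_V([a])\le\sigma_V(a)+\|\Phi_a-\Phi_{[a]}\|$ now give
$$
\mathbb E[g(a^*)-g(a_{t+1})]\le L\sqrt{2\lambda}\;\mathbb E\big[\sigma_{V_t}(a^*)\sqrt\iota\big]+\varepsilon\big(2+\sqrt{2\log N}\big). \tag{11}
$$

Take $q=\log(em)$ in Lemma 4. Then $m^{1/q}\le e$, so $J\le ed_T$ and $F_a(I)\le e\kappa$. By Cauchy–Schwarz and (9),
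$$
\mathbb E\big[\sigma_{V_t}(a^*)\sqrt\iota\big]\le\sqrt{\frac{8e(1+q\kappa)d_T\log N}{t+1}}.
$$
Since $\sum_{t<T}(t+1)^{-1/2}\le2\sqrt T$ and $8\sqrt e<14$, summing (11) proves (3).

For (4), split the expectation in (11) according to $B_t$. On $B_t^c$, the same calculation with (10) gives the constant $8\sqrt{2e}<19$. On $B_t$, let $x=\log(eNT)\ge1$, and use $\sigma_{V_t}\le\sqrt\kappa$ and $\sqrt\iota\le\sqrt x+e^{\iota-x}$. This gives
$$
\mathbb E\big[\sigma_{V_t}(a^*)\sqrt\iota\,\mathbf 1_{B_t}\big]\le\sqrt\kappa\Big(\frac{24e\,q\ell^2d_T\sqrt x}{t+1}+\frac1T\Big).
$$
Since $\sum_{t<T}(t+1)^{-1}\le x$ and $24e<66$, we obtain (4).

For the last assertion, $\bar f(\cdot,a)$ is an $L$-Lipschitz function of $Py$. Let $V_t'$ be built from the features $P\Phi_a$. Since $V_t'\preceq V_t$, the posterior covariance of $PY(a)$ is at most $\lambda P\Phi_a(V_t')^{-1}\Phi_a^*P^{\mathsf T}$. Thus (11) holds for the new features, and Lemma 4 applies to them. ∎

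**Remark 1 (Quadratic functionals).** Let $|\mathcal S|=N$, and suppose that $|f(y,a)-f(y',a)|\le L_1(1+|y|+|y'|)|y-y'|$. Define $\bar f$ by first projecting $y$ onto the centered ball of radius $\varrho=\sqrt{\lambda\kappa}(\sqrt m+\sqrt{2\log(NT)})$. Then $L=L_1(1+2\varrho)$. The error at $a$ is at most $LX_a+L_1X_a^2$, where $X_a=(|Y(a)|-\varrho)_+$. Gaussian concentration gives $\mathbb P(X_a>x)\le e^{-x^2/(2\lambda\kappa)}/(NT)$. Integrating and summing over $a$ verifies Assumption 1 with $\varepsilon=3L\sqrt{\lambda\kappa}/T$.

### A.4 Lower bound

*Proof of Proposition 2.* By rescaling $Y$ and $f$, assume that $\lambda=L=1$. For any algorithm, conditioning on $a_t$ in addition to $\mathcal F_{t-1}$ does not change the posterior.

**Step 1: proof of (5).** Choose $b\in\mathcal S$ and a unit vector $w$ such that $Z=\langle w,Y(b)\rangle$ has variance $\kappa$. Since $V_t\preceq(1+\kappa T)I$, its posterior variance is always at least $4\zeta^2$, where $\zeta:=\frac12\sqrt{\kappa/(1+\kappa T)}$.

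Set $f(y,b)=\zeta\sin(\langle w,y\rangle/\zeta)$, and set $f=0$ at all other inputs. The Gaussian characteristic function shows that every query has conditional expected reward at most $\zeta e^{-2}$. By symmetry,
$$
\mathbb Eg(a^*)=\tfrac\zeta2\mathbb E|\sin(Z/\zeta)|\ge\tfrac\zeta2\mathbb E\sin^2(Z/\zeta)\ge\tfrac\zeta4(1-e^{-8}).
$$
Hence $R_T\ge0.114\,T\zeta$, which gives (5).

For (6), put $d=d_{T,j}\le\kappa T$ and $n=\lfloor d/(192j\Lambda)\rfloor$. If $n<20$, then $d\le3840j\Lambda\min\{1,\kappa T\}$, and (5) suffices. Assume from now on that $n\ge20$.

**Step 2: weakly interacting inputs.** Let $\mu$ attain $d_{T,j}$. Set $V=I+Q_\mu$ and $A_a=V^{-1/2}Q_aV^{-1/2}$, so that
$$
\sum_a\mu(a)A_a\preceq I,\qquad\sum_a\mu(a)\operatorname{eig}_j(A_a)=d.
$$
Inputs with $\operatorname{eig}_j(A_a)\le d/(2T)$ contribute at most $d/2$ to the second sum. The remaining eigenvalues lie in at most $3\Lambda$ dyadic intervals. Hence there are $s>0$ and a set $\mathcal S_1$ on which $\operatorname{eig}_j(A_a)\in(s/2,s]$, such that $M:=\mu(\mathcal S_1)$ satisfies
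$$
Ms\ge d/(6\Lambda)\ge32jn,\qquad\text{and therefore}\qquad s\ge32n/T. \tag{12}
$$

For $a\in\mathcal S_1$, the singular value decomposition gives isometries $E_a:\mathbb R^j\to\mathcal H$ and $U_a:\mathbb R^j\to\mathbb R^m$, and a positive diagonal matrix $\Sigma_a$, with
$$
V^{-1/2}\Phi_a^*U_a=E_a\Sigma_a,\qquad E_a^*A_aE_a=\Sigma_a^2\succeq\tfrac s2I,\qquad A_a\succeq\tfrac s2E_aE_a^*.
$$
Let $\Gamma(a,b)=\operatorname{Tr}(E_a^*A_bE_a)\ge0$. Then $\sum_b\mu(b)\Gamma(a,b)\le j$.

Draw $b_1,\dots,b_{2n}$ independently from $\mu|_{\mathcal S_1}/M$. For each $i$, the sum $\sum_{i'\ne i}\Gamma(b_{i'},b_i)$ has expectation at most $2nj/M\le s/16$. By Markov's inequality, some realization has at least $n$ indices for which this sum is at most $s/8$. The corresponding points are distinct, because $\Gamma(a,a)\ge s/2$. We obtain a set $\mathcal S_0$ of size $n$ such that
$$
\sum_{a\in\mathcal S_0\setminus\{b\}}\Gamma(a,b)\le s/8\qquad\text{for all }b\in\mathcal S_0. \tag{13}
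$$

**Step 3: most inputs remain uncertain.** For $a\in\mathcal S_0$, let $Z_a=U_a^{\mathsf T}Y(a)\in\mathbb R^j$. Put $\tau^2=n/(40T)$.

For distinct $a,b\in\mathcal S_0$, we have $\frac s2\|E_b^*E_a\|^2\le\Gamma(a,b)\le\frac s8$. Since $V^{-1/2}$ is a contraction, every unit vector $x\in\mathbb R^j$ satisfies
$$
\operatorname{Var}(\langle x,Z_a\rangle\mid Z_b)=\min_{x'}|\Phi_a^*U_ax-\Phi_b^*U_bx'|^2\ge\min_{x'}|E_a\Sigma_ax-E_b\Sigma_bx'|^2\ge\tfrac{3s}8\ge\tau^2. \tag{14}
$$

Consider any $t\le T$ queries in $\mathcal S_0$, and let $C_t(a)$ be the posterior covariance of $Z_a$. We use $V_t\preceq V+\sum_iQ_{a_i}$, together with $E^*B^{-1}E\succeq(E^*BE)^{-1}$ for an isometry $E$ and $B\succeq I$. These give
$$
C_t(a)^{-1}\preceq\Sigma_a^{-1}\Big(I+\sum_{i\le t}E_a^*A_{a_i}E_a\Big)\Sigma_a^{-1}.
$$
A query $a_i=a$ contributes the identity to the right side. Any other query contributes a matrix of norm at most $2\Gamma(a,a_i)/s$. By (12) and (13),
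$$
\sum_{a\in\mathcal S_0}\|C_t(a)^{-1}\|\le\frac{2n}s+T+\frac T4\le2T.
$$
Call $a$ *resolved* at time $t$ if $\|C_t(a)^{-1}\|>\tau^{-2}$. No input is resolved initially, and a resolved input stays resolved. At most $2T\tau^2=n/20$ inputs are resolved by time $T$.

**Step 4: the functional.** Now set $\zeta=\tau/\sqrt j$. Consider a scalar Gaussian of variance $\tau^2$ reduced modulo $\zeta$. By its Fourier series, its density relative to the uniform law differs from 1 by at most $2\sum_{i\ge1}e^{-2\pi^2i^2j}\le0.01/j$. Taking products and then convolving yields the following fact.

$(\ast)$ *Any Gaussian in $\mathbb R^j$ with covariance at least $\tau^2I$, reduced modulo $\zeta\mathbb Z^j$, has density in $[0.9,1.1]$ relative to the uniform law.*

Let $\delta(z)$ be the $\ell_\infty$ distance from $z$ to $\zeta\mathbb Z^j$. Put $r=\frac\zeta2n^{-1/j}$ and $\Delta=r/(2j)$, and define
$$
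f(y,a)=\begin{cases}\min\{\Delta,\ (r-\delta(U_a^{\mathsf T}y))_+\},&a\in\mathcal S_0,\\-T\Delta,&a\notin\mathcal S_0.\end{cases}
$$
This function is 1-Lipschitz in $y$. From the first round in which an algorithm leaves $\mathcal S_0$, its total reward is at most zero. Staying in $\mathcal S_0$ earns at least zero. We may therefore assume that all queries lie in $\mathcal S_0$.

**Step 5: the optimal value.** The event $\{g(a)=\Delta\}$ equals $\{\delta(Z_a)\le r-\Delta\}$. Under the uniform law it has probability $\theta/n$, where $\theta=(1-\frac1{2j})^j\in[\frac12,1]$. By (14) and $(\ast)$, its actual probability is at least $0.9\theta/n$, and any two such events have joint probability at most $(1.1\theta/n)^2$. Bonferroni's inequality gives
$$
\mathbb Eg(a^*)\ge\Delta\,(0.9\theta-0.605\theta^2)\ge\Delta/4 .
$$

**Step 6: the algorithm's reward.** Whether $a$ first becomes resolved at time $t$ is determined by $a_1,\dots,a_t$, before $y_t$ is observed. On that event, $C_{t-1}(a)\succeq\tau^2I$. The set $\{\delta<r\}$ has uniform probability $1/n$. Conditioning on $(\mathcal F_{t-1},a_t)$ and applying $(\ast)$ therefore gives
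$$
\mathbb P(g(a)>0,\ a\text{ first resolved at }t)\le\frac{1.1}n\,\mathbb P(a\text{ first resolved at }t).
$$
Sum over $a$ and $t$, and use Step 3. The probability that some input resolved by time $T$ has positive value is at most $1.1/20$.

Again by $(\ast)$, the probability that $a_t$ is unresolved at time $t-1$ and has positive value is at most $1.1/n\le1.1/20$. Thus $\mathbb Eg(a_t)\le0.11\Delta$, and
$$
R_T\ge\frac{T\Delta}8=\frac{\sqrt{nT}\,n^{-1/j}}{32\sqrt{40}\,j^{3/2}}.
$$
Since $d/(384j\Lambda)\le n\le d$, this proves (6). ∎

**Remark 2 (Size of the search space).** Let $\lambda=1$ and $\mathcal S=\{\pm1\}^m$, and let $Y(a)=Z\sim\mathcal N(0,I_m)$ for all $a$. Then $d_T<1$. Take the 1-Lipschitz functional $f(y,a)=\zeta m^{-1/2}\sum_ia_i\cos(y_i/\zeta)$, with $\zeta=1/(2\sqrt T)$. Since $\mathbb E|\cos(Z_i/\zeta)|\ge\mathbb E\cos^2(Z_i/\zeta)\ge\frac12$, the expected optimum is at least $\zeta\sqrt m/2$. Before each query, the posterior variance of each $Z_i$ is at least $1/T$, so the expected reward is at most $\zeta\sqrt m\,e^{-2}$. Every algorithm therefore has $R_T\ge\frac16\sqrt{T\log_2|\mathcal S|}$. This matches the leading term of (4) up to a constant.

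### A.5 Neural operator priors

*Proof of Proposition 3.* Let $\phi$ be a feature map of $k_h/\lambda$, and put $\kappa_h=\sup_{\mathcal B}|\phi|^2$. The rows of $\Phi_a$ are the vectors $\phi(v_{z_i}(a))$. Let $\hat h_t$ and $s_t^2$ be the posterior mean and variance of $h$, and put
$$
\bar s_t^2(a)=\frac1m\sum_{i=1}^ms_t^2(v_{z_i}(a)).
$$

Apply (9) with $q=1$ to the features $\Phi_a/\sqrt m$. Their squared norms are at most $\kappa_h$, and the operator $V_t$ built from them is smaller than the true one. Also, $Q_\mu/m=\int\phi\otimes\phi\,d\mu'$ for a measure $\mu'$ on $\mathcal B$ with the same mass as $\mu$. Hence
$$
J=\sup_\mu\operatorname{Tr}\big[(Q_\mu/m)(I+Q_\mu/m)^{-1}\big]\le d_T^h .
$$
Together with (1), this gives
$$
\mathbb E\bar s_t^2(a_{t+1})=\mathbb E\bar s_t^2(a^*)\le\frac{8\lambda(1+\kappa_h)d_T^h}{t+1}. \tag{15}
$$

Let $\eta=T^{-1/2}$ and $X(v)=(h(v)-\hat h_t(v))/(s_t(v)+\eta)$. Given $\mathcal F_t$, this process is centered Gaussian with variances at most 1. Conditioning reduces the variance of increments, and $x\mapsto x/(|x|+\eta)$ is $2/\eta$-Lipschitz on any Hilbert space. The increments of $X$ therefore have standard deviation at most $2L_h|v-v'|/\eta$. Dudley's bound gives $\mathbb E\sup_{\mathcal B}X^2\le\beta:=C\log(eT)$.

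Define $U_t(a)=f\big((\hat h_t(v_{z_i}(a)))_{i\le m},a\big)$. For all $a\in\mathcal S$ simultaneously,
$$
|g(a)-U_t(a)|\le L_0\,(\bar s_t(a)+\eta)\sup_{\mathcal B}|X|.
$$
By (1), $\mathbb EU_t(a^*)=\mathbb EU_t(a_{t+1})$. Cauchy–Schwarz and (15) now give
$$
\mathbb E[g(a^*)-g(a_{t+1})]\le2L_0\sqrt\beta\,\Big(\sqrt{\frac{8\lambda(1+\kappa_h)d_T^h}{t+1}}+\eta\Big).
$$
Summing over $t<T$ proves the first inequality of the proposition.

For the second, take a $\delta$-net of $\mathcal B$ with $O(\delta^{-D})$ points. Let $\Pi$ be the orthogonal projection onto the span of their features. For $M=\int\phi\otimes\phi\,d\mu'$ with $\mu'(\mathcal B)\le T$,
$$
\operatorname{Tr}[M(I+M)^{-1}]\le\operatorname{Tr}\Pi+\operatorname{Tr}[(I-\Pi)M]\le O(\delta^{-D})+TL_h^2\delta^2/\lambda .
$$
Choosing $\delta=T^{-1/(D+2)}$ gives $d_T^h=O(T^{D/(D+2)})$. ∎
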